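\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\e}{\mathrm{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{The optimal exponential error rate for Schr\"odinger propagation with real matrix--vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After discretization in space, solving the time dependent Schr\"odinger equation means evaluating $\e^{-i\theta H}u_0$, where $H$ is real symmetric with $\|H\|\le 1$ and $u_0$ is complex. Symplectic splitting methods do this with fewer products of $H$ by real vectors than the Chebyshev expansion. We ask how much more can be gained by an arbitrary algorithm, possibly adaptive and randomized, that uses $n$ such products in exact arithmetic.

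For $\theta/n\to s\in(0,1)$ we prove that the smallest worst-case error, over all dimensions, is $\exp(-n\Lambda(s)+o(n))$, where $\Lambda$ is determined by two explicit integrals. This rate is attained by fixed linear recurrences that store six real vectors. For every such $s$, all symplectic splitting methods miss it by a factor exponential in $n$. We also show that a linear scheme with $n$ real products has order at most $\lfloor 3n/4\rfloor$, and that this order is attained when $n\equiv 6 \pmod 8$. Splitting methods have order at most $2n/3$.
\end{abstract}

\section{Introduction}

Standard space discretizations of the Schr\"odinger equation with a real, time independent potential lead to the system
\begin{equation}\label{ode}
 i\,\dot u=Hu,\qquad u(0)=u_0=q_0+ip_0\in\mathbb{C}^N,
\end{equation}
with $H$ real and symmetric. We rescale time so that $\|H\|\le1$ and call the final time $\theta$. For large $N$ the work is dominated by products with $H$. The natural unit of cost is the product of $H$ by a \emph{real} vector, a complex vector counting twice.

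With $n$ real products, the Chebyshev expansion \cite{TK} and the Lanczos method apply to $u_0$ a polynomial in $H$ of degree $n/2$. Symplectic splitting methods \cite{GM,BCM08} update the real and imaginary parts in turn, and so generate polynomials of degree $n$. Blanes, Casas and Murua \cite{BCM11} derived error bounds for these methods and optimized them for a given number of stages and a given scaled time step. They obtained schemes, some of order zero, that outperform both Chebyshev and Lanczos on their test problem. In \cite{BCM15} they reached 60 stages and reported savings by factors from $1.4$ to $2$; see also the survey \cite{BCM24}. These schemes were found numerically, one at a time. They leave open how far the saving can be pushed, and whether splitting is the best way to couple the real and imaginary parts.

We answer both questions on the exponential scale. Let $n\to\infty$ with $\theta/n\to s\in(0,1)$. An $m$-stage method costs $2m$ products per step, so $2s$ is the scaled time step $\theta'\in(0,2)$ of \cite{BCM11}. We prove that the best worst-case error of any algorithm with $n$ real products, in exact arithmetic and unrestricted dimension, is
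\[
 \exp\big(-n\Lambda(s)+o(n)\big),
\]
with $\Lambda$ defined in (\ref{Lambda}) below. Adaptivity and randomization do not improve this exponent. Symplecticity makes it strictly worse, for every $s$. A similar gap appears in the classical order: linear schemes reach order $3n/4+\cO(1)$, whereas splitting methods cannot exceed $2n/3$. The Taylor method and the schemes of \cite{GM} have order $n/2$.

The gap has a simple source. A $2\times2$ polynomial matrix can be applied to $(q_0,p_0)$ with $n$ products exactly when its entries \emph{and its determinant} have degree at most $n$. A splitting method sets the determinant equal to one, and thereby gives up coefficients that cost nothing.

Several tools come from elsewhere. The cost just described is the McMillan degree of realization theory \cite{Ka}. Reductions of general algorithms to Krylov methods go back to Nemirovsky and Yudin \cite{NY}, and randomized versions appear in \cite{Ch,DEM,CEMMU}. We prove a version for two starting vectors that loses no products, because a constant factor would change the exponent. Limiting zero densities subject to an upper constraint are familiar from discrete extremal polynomials \cite{Ra,DS}. Finally, we complete a propagation matrix by writing a nonnegative polynomial as a sum of two squares, as is done in \cite{BCM11}.

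Section~\ref{sec2} reduces the question to one about polynomial matrices. In section~\ref{sec3} we define $\Lambda$ and prove the lower bounds, and in section~\ref{sec4} we construct schemes that attain the rate. Section~\ref{sec5} compares $\Lambda$ with existing methods and treats the classical order. Section~\ref{sec6} lists what remains open.

\section{Time integration with real products}\label{sec2}

An \emph{algorithm with $n$ products} receives $\theta$ and $u_0$. It chooses $v_1,\dots,v_n\in\mathbb{R}^N$ in succession, learns $Hv_j$ after choosing $v_j$, and returns $\tilde u\in\mathbb{C}^N$. Each choice may be any measurable function of the information available and of an independent random seed. We study
\[
 \cE_n(\theta)=\inf_{\text{algorithms}}\ \sup_{N,\ \|H\|\le1,\ \|u_0\|=1}
 \mathbb{E}\,\|\tilde u-\e^{-i\theta H}u_0\|,
\]
where $H$ is real symmetric and the norms are Euclidean. Rescaling $H$ shows that $\cE_n(\theta)$ is nondecreasing in $\theta\ge 0$.

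An algorithm is a \emph{linear scheme} if each $v_j$, as well as $\re\tilde u$ and $\im\tilde u$, is a fixed real linear combination of $q_0$, $p_0$ and the products already computed. Then
\[
 \begin{pmatrix}\re\tilde u\\ \im\tilde u\end{pmatrix}=K(H)\begin{pmatrix}q_0\\p_0\end{pmatrix},
 \qquad K(x)=\begin{pmatrix}K_1(x)&K_2(x)\\K_3(x)&K_4(x)\end{pmatrix},
\]
with real polynomials $K_j$. Following \cite{BCM11}, we call $K$ the propagation matrix. A \emph{symplectic splitting method with $n$ products} is a linear scheme for which $K$ is a product of at most $n$ factors
\[
 \begin{pmatrix}1&\alpha x\\0&1\end{pmatrix}\quad\text{or}\quad
 \begin{pmatrix}1&0\\ \alpha x&1\end{pmatrix},\qquad \alpha\in\mathbb{R}.
\]
This includes any succession of steps of equal or different splitting methods.

The exact solution corresponds to the rotation
$O(\theta x)$, where $O(y)=\left(\begin{smallmatrix}\cos y&\sin y\\-\sin y&\cos y\end{smallmatrix}\right)$.
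The worst-case error of a linear scheme is $\epsilon_\infty(K)=\max_{|x|\le1}\|K(x)-O(\theta x)\|$. We also use the quantity $\epsilon_2(K)\le\epsilon_\infty(K)$ defined with the Frobenius norm by
\[
 \epsilon_2(K)^2=\frac1{2\pi}\int_0^\pi\|K(\cos\varphi)-O(\theta\cos\varphi)\|_F^2\,d\varphi .
\]
In complex notation $\tilde u=f(H)u_0+g(H)\bar u_0$, where
\[
 2f=K_1+K_4+i(K_3-K_2),\qquad 2g=K_1-K_4+i(K_3+K_2).
\]
Every pair of complex polynomials $f,g$ corresponds to exactly one $K$. Put $R=f\e^{i\theta x}-1$. For real $x$ one has $\det K=|f|^2-|g|^2$ and
\begin{gather}
 \|K-O\|=|R|+|g|,\qquad \tfrac12\|K-O\|_F^2=|R|^2+|g|^2,\label{norms}\\
 2\re R=\det K-1+|g|^2-|R|^2.\label{key}
\end{gather}
By (\ref{key}), $\re R$ differs from a polynomial by at most the \emph{square} of the error. All our lower bounds rest on this fact.

Let $\delta(K)=\max\{0,\deg K_1,\dots,\deg K_4,\deg\det K\}$.

\begin{proposition}\label{p:cost}
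A real polynomial matrix $K$ is the propagation matrix of a linear scheme with $n$ products if and only if $\delta(K)\le n$. In that case six real vectors of storage suffice.
\end{proposition}

\begin{proof}
Represent each computed vector by a row in $\mathbb{R}[x]^2$. Let $W_j$ be the real span of $(1,0)$, $(0,1)$ and the first $j$ products, so that $W_{j+1}=W_j+\mathbb{R}\,xv$ for some $v\in W_j$. The identity
\[
 \det(\alpha xv+v',\beta xv+v'')=x\det(v,\alpha v''-\beta v')+\det(v',v'')
\]
shows by induction that any two rows in $W_j$ have a determinant of degree at most $j$. Applied to the rows of $K$ and the two unit rows, this gives $\delta(K)\le n$.

Conversely, let $K\neq0$. After permuting rows and columns we may assume that $K_1$ has the largest degree $d$ among the entries. Expand at infinity
\[
 (1,K_3/K_1)^T=\sum_{j\ge0}\mathbf{c}_jx^{-j},\qquad (K_1,K_2)=\sum_{j=0}^d\mathbf{a}_jx^{d-j}.
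\]
The matrix $K$ is the product of this column and this row, plus $\det K/K_1$ in the lower right entry. The polynomial part of the product is $\sum_{k=0}^d\mathbf{c}_{d-k}z_k$, where
\[
 z_0=\mathbf{a}_0,\qquad z_k=xz_{k-1}+\mathbf{a}_k .
\]
This recurrence takes $d$ products. The polynomial part of $\det K/K_1$ takes at most $\delta(K)-d$ more by Horner's rule. One stores $q_0$, $p_0$, the current vector, its product with $H$, and two accumulators.
\end{proof}

The same class of matrices governs general algorithms.

\begin{proposition}\label{p:red}
$\displaystyle\inf_{\delta(K)\le n}\epsilon_2(K)\le\cE_n(\theta)\le\inf_{\delta(K)\le n}\epsilon_\infty(K)$.
\end{proposition}

\begin{proof}
The second inequality follows from Proposition~\ref{p:cost}. For the first, let $x_1,\dots,x_L$ be the zeros of the Chebyshev polynomial of degree $L>n$. Let $H$ have each $x_l$ as an eigenvalue of multiplicity $L'$, with a Haar distributed orthogonal matrix of eigenvectors. Let $u_0$ be the normalization of $\zeta_1+i\zeta_2$, where $\zeta_1,\zeta_2,\dots$ are standard Gaussian vectors, independent of each other and of $H$.

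Given an algorithm, write $v_{n+1}=\re\tilde u$ and $v_{n+2}=\im\tilde u$. Conjugate the algorithm by an independent Haar orthogonal matrix, regarded as part of its seed. This preserves its mean error on our random input, and makes the joint law of $(H,u_0,v_1,\dots,v_{n+2})$ orthogonally invariant. Let $T_j$ be the list of vectors known before $v_j$ is chosen, including the earlier $v_i$, and let $V_j$ be their real span.

Given $T_j$, the seed and $H$ are independent. This follows by induction, because $v_j$ is a function of $T_j$ and the seed, while $Hv_j$ is a function of $v_j$ and $H$. Hence the law of $v_j$ given $(H,T_j)$ equals its law given $T_j$, which is invariant under the orthogonal maps fixing $V_j$ pointwise. Without changing the joint law, we may therefore take the component of $v_j$ in $V_j^\perp$ to be a multiple of the projection of $\zeta_{j+2}$ on $V_j^\perp$.

Now $v_j$ is a real linear combination of $T_j$ and $\zeta_{j+2}$, with random coefficients. The output is thus $K(H)(q_0,p_0)^T$ plus polynomials in $H$ applied to $\zeta_3,\dots,\zeta_{n+4}$. Keeping the coefficients and replacing these last vectors by zero gives a linear scheme, so $\delta(K)\le n$ for every outcome.

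Consider the Gram matrix of the projections of $\zeta_1,\dots,\zeta_{n+4}$ on one eigenspace. Divided by $L'$, it tends in probability to the identity as $L'\to\infty$. So with probability tending to one, and whatever the coefficients, the squared error is at least
\[
 (1-o(1))\,\frac1{2L}\sum_{l=1}^L\|K(x_l)-O(\theta x_l)\|_F^2 .
\]
It follows that $\cE_n(\theta)^2$ is at least the infimum of this quadrature sum over $\delta(K)\le n$. The quadrature is exact for $\|K\|_F^2$, so the infimum can be restricted to a bounded set of matrices $K$ independent of $L$. On that set the sum converges uniformly to $\epsilon_2(K)^2$ as $L\to\infty$.
\end{proof}

\section{Analysis of general propagators}\label{sec3}

Throughout this section $s\in(0,1)$ is fixed, $n\to\infty$, $\theta/n\to s$, and $a=\theta/2$.

\subsection{The rate function}

Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It vanishes on $[-1,1]$, equals $\arccosh|z|$ on the rest of the real axis, and equals $\arcsinh|z|$ on the imaginary axis. For $0\le c\le1$ put
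\begin{equation}\label{chi}
 \chi(\xi)=\frac{\xi+c}{s}\sqrt{1-\frac{2c}{\xi}},\qquad\text{so that}\qquad
 s^2\chi^2=\xi^2-3c^2-\frac{2c^3}{\xi}.
\end{equation}
We use the principal square root for $\im\xi>0$ and its boundary values for real $\xi$. Define
\[
 I_1(c)=\int_{-1}^{-c}G(\chi(\xi))\,d\xi,\qquad I_2(c)=\int_{-c}^{2c}G(\chi(\xi))\,d\xi .
\]
For $\xi<-c$, (\ref{chi}) shows that $\chi^2$ decreases with $c$. Hence $I_1$ decreases, strictly while it is positive, from
\[
 I_1(0)=\Lambda_0(s):=\arccosh(1/s)-\sqrt{1-s^2}
\]
to $I_1(1)=0$. The substitution $\xi=cv$ shows that $I_2$ increases strictly from $0$. There is thus a unique $c=c(s)\in(0,1)$ at which the two agree, and we set
\begin{equation}\label{Lambda}
 \Lambda(s)=I_1(c)=I_2(c).
\end{equation}
Both integrals are jointly continuous in $(c,s)$, so $\Lambda$ is continuous. Moreover $0<\Lambda<\Lambda_0$. From now on $c=c(s)$, unless stated otherwise.

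By a \emph{density} we mean a compactly supported function $\sigma:[0,\infty)\to[0,1]$ with integral one. Its potential is the continuous function
\[
 U_\sigma(z)=\re\Big(z\log\frac{\e s}{2z}\Big)+\int\log\Big|1-\frac z\tau\Big|\,\sigma(\tau)\,d\tau,
 \qquad U_\sigma(0)=0 .
\]

\begin{proposition}\label{p:sigma}
There are points $0<t_1<1-c<t_2<1<t_3<t_4$, with $t_3=1+2c$, and a density $\sigma$ with the following properties.
\begin{itemize}
\item[(a)] $\sigma$ equals $1$ on $(0,t_1)$, $0$ on $(t_2,1)$, $1/2$ on $(1,t_3)$ and $0$ beyond $t_4$. It decreases continuously and strictly from $1$ to $0$ on $[t_1,t_2]$, with $\sigma(1-c)=1/2$, and from $1/2$ to $0$ on $[t_3,t_4]$.
\item[(b)] In the upper half-plane, $U_\sigma$ is the real part of a primitive of $-\arccosh\chi(z-1)$. Here $\arccosh$ takes values with positive real part and imaginary part in $(0,\pi)$.
\item[(c)] $U_\sigma$ is nonincreasing on $\mathbb{R}$. It equals $-\Lambda$ on $[t_1,t_2]$ and $-2\Lambda$ on $[t_3,t_4]$.
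\end{itemize}
\end{proposition}

\begin{proof}
For $\im\xi>0$ we have $0<\arg(\xi+c)<\arg\xi<\arg(\xi-2c)<\pi$, and hence $\im\chi>0$. Therefore
\[
 F(z)=\arccosh\chi(z-1)-\log(2z/s)
\]
is analytic in the upper half-plane. It is continuous up to the real axis, except for logarithmic singularities at $0$ and $1$. Since $s\chi(\xi)=\xi+\cO(1/\xi)$, we have $F(z)=-1/z+\cO(z^{-2})$ at infinity.

The derivative of $s^2\chi^2$ is $2(\xi^3+c^3)/\xi^2$. Thus $\chi(t-1)$ increases from $-\infty$ to $\infty$ on $t<1$ and vanishes at $1-c$. It is positive imaginary on $(1,t_3)$, and increases from $0$ to $\infty$ on $t>t_3$. Let $t_1<t_2<t_4$ be the points where it equals $-1$, $1$ and $1$. We have $t_1>0$ because $I_1(c)>0$.

Put $\sigma(t)=\pi^{-1}\im F(t+i0)$. This function vanishes for $t<0$ and satisfies (a). The Schwarz formula gives $F(z)=\int\sigma(\tau)(\tau-z)^{-1}d\tau$, and the expansion at infinity gives $\int\sigma=1$. The analytic function whose real part defines $U_\sigma$ has derivative $-\log(2z/s)-F(z)$, which proves (b). Consequently $U_\sigma(t)=-\int_0^tG(\chi(\tau-1))\,d\tau$ for real $t$, and (c) follows from (\ref{Lambda}).
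\end{proof}

We say that sets $Z=Z_n$ of positive integers \emph{have density} $\sigma$ if $|Z|=n+\cO(1)$, $\max Z=\cO(n)$, and $n^{-1}$ times the counting measure of $Z/n$ converges weakly to $\sigma(\tau)d\tau$. Such sets are obtained by selecting the integers $k$ at which $\lfloor n\int_0^{k/n}\sigma\rfloor$ increases. On an interval where $\sigma\le1/2$, the same procedure works with even integers only. Adding or removing $\cO(1)$ points does not affect the density. Put
\begin{equation}\label{omega}
 \omega(z)=\prod_{j\in Z}\Big(1-\frac zj\Big),
\end{equation}
and let $\omega^\circ(k)$ be this product at an integer $k$, with the vanishing factor omitted if there is one. For every fixed $C$, uniformly in integers $0\le k\le Cn$,
\begin{equation}\label{asym}
 \frac{a^k|\omega^\circ(k)|}{k!}=\e^{nU_\sigma(k/n)+o(n)},\qquad
 \frac{k!\,\omega(-k)}{a^k}=\e^{nU_\sigma(-k/n)+o(n)} .
\end{equation}
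Indeed, since the elements of $Z$ are distinct integers, the terms with $0<|j-k|<\eta n$ contribute $\cO(\eta\log(1/\eta))$ to $n^{-1}\sum_{j}\log|(j-k)/n|$, for any integer $k$ and small $\eta>0$. We may therefore truncate the logarithm, and (\ref{asym}) follows from weak convergence and Stirling's formula.

\subsection{Lower bounds for the error}

Each set $Z$ with $n+1$ elements yields an exact linear relation among the Chebyshev coefficients of the error. This gives the following criterion, valid for any density.

\begin{proposition}\label{p:crit}
Let $0<\gamma\le1$ and $\lambda>0$. Let $Z$ have $n+1$ elements and density $\sigma$, with $U_\sigma\ge-\lambda$ on $(-\infty,0]$. Suppose that every $k\in Z$ satisfies one of the conditions
\begin{itemize}
\item[(i)] $U_\sigma(k/n)\ge-\lambda$;
\item[(ii)] $k$ is even, $k>\gamma n$ and $U_\sigma(k/n)\ge-2\lambda$.
\end{itemize}
Then $\epsilon_2(K)\ge\e^{-n\lambda-o(n)}$, uniformly over all $K$ with entries of degree at most $n$ and $\deg\det K\le\gamma n$.
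\end{proposition}

\begin{proof}
Write $\epsilon=\epsilon_2(K)$, $x=(w+w^{-1})/2$ and $R=\sum_{k\in\mathbb{Z}}R_kw^k$. Since $R_{-k}=R_k$, the Fourier coefficients of $\re R$ on $|w|=1$ are $\re R_k$. By (\ref{norms}) and (\ref{key}),
\begin{equation}\label{coef}
 |R_k|\le\epsilon\quad\text{for all }k,\qquad |\re R_k|\le\epsilon^2\quad\text{for }k>\gamma n .
\end{equation}

Let $\beta_k$ be the residue of $\Gamma(z)a^{-z}/\omega(z)$ at the integer $k$. The nonzero values are
\[
 \beta_{-k}=\frac{(-a)^k}{k!\,\omega(-k)}\quad(k\ge0),\qquad
 \beta_k=-\frac{k!}{a^k\,\omega^\circ(k)}\quad(k\in Z).
\]
For each integer $l\le n$, the function $\Gamma(z)/(\Gamma(z-l+1)\omega(z))$ is rational and $\cO(z^{-2})$ at infinity. Its residues sum to zero, so
\begin{equation}\label{res}
 \sum_{k\ge l}\beta_k\frac{a^{k-l}}{(k-l)!}=0\qquad(l\le n).
\end{equation}
As $\deg f\le n$, we can write $f\e^{ia/w}=\sum_{l\le n}d_l(iw)^l$ with $\sum|d_l|<\infty$. Multiplication by $\e^{iaw}$ gives $1+R$. The coefficient of $(iw)^k$ in $1+R$ is therefore $\sum_{l\le\min(k,n)}d_la^{k-l}/(k-l)!$. We multiply it by $\beta_k$ and sum over $k$. The double series converges absolutely, so (\ref{res}) and $\beta_0=1$ give
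\begin{equation}\label{relation}
 1=-\sum_k\beta_k\re(i^{-k}R_k).
\end{equation}

For $k>4n$ and large $n$ we have $|\beta_{-k}|\le a^k/k!\le2^{-k}$. The other $\cO(n)$ nonzero weights satisfy $|\beta_k|=\e^{-nU_\sigma(k/n)+o(n)}$ by (\ref{asym}). For even $k$, $|\re(i^{-k}R_k)|=|\re R_k|$. Inserting (\ref{coef}) in (\ref{relation}) we obtain
\[
 1\le\e^{o(n)}\big(\epsilon\,\e^{n\lambda}+\epsilon^2\e^{2n\lambda}\big),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{t:lower}
Let $\theta/n\to s\in(0,1)$.
\begin{itemize}
\item[(a)] $\cE_n(\theta)\ge\e^{-n\Lambda(s)-o(n)}$.
\item[(b)] There is $\kappa=\kappa(s)>0$ such that, for all large $n$, every symplectic splitting method with $n$ products has
\[
 \epsilon_\infty(K)\ge\e^{-n(\Lambda(s)-\kappa)} .
\]
The same holds for every linear scheme with $n$ products and $\deg\det K\le(1-c)n$.
\end{itemize}
\end{theorem}

\begin{proof}
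(a) Take $\sigma$ from Proposition~\ref{p:sigma}. Choose $Z$ with this density and $n+1$ elements, consisting of integers in $[1,nt_2]$ and even integers in $(n,nt_4]$. Apply Proposition~\ref{p:crit} with $\gamma=1$ and $\lambda=\Lambda$, and then Proposition~\ref{p:red}.

(b) On $(1-c,t_2)$ we have $0<\sigma<1/2$ and $U_\sigma=-\Lambda$. Fix a closed interval $J$ in this range. Let $\phi\ge0$ be smooth, not identically zero, and supported in the interior of $\{1/\tau:\tau\in J\}$. For small $\eta>0$,
\[
 \tilde\sigma(\tau)=\sigma(\tau)-\eta\,\tau^{-2}\phi''(1/\tau)
\]
is a density, bounded by $1/2$ on $(1-c,\infty)$. For real $t\notin J$, two integrations by parts give
\[
 U_{\tilde\sigma}(t)-U_\sigma(t)=-\eta\int\log|1-tv|\,\phi''(v)\,dv
 =\eta\int\frac{t^2\phi(v)}{(1-tv)^2}\,dv,
\]
which is positive unless $t=0$. On $J$ the difference is $\cO(\eta)$. Hence, for small $\eta$,
\[
 U_{\tilde\sigma}\ge0\ \text{ on }(-\infty,0],\qquad
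 U_{\tilde\sigma}>-\Lambda\ \text{ on }[0,1-c],\qquad
 U_{\tilde\sigma}>-2\Lambda\ \text{ on }[1-c,t_4].
\]
By compactness these inequalities persist with some $\lambda\in(0,\Lambda)$ in place of $\Lambda$. Choose $Z\subset[1,nt_4]$ with density $\tilde\sigma$ and $n+1$ elements, those exceeding $(1-c)n$ being even. Proposition~\ref{p:crit} with $\gamma=1-c$ gives the result for $\kappa=(\Lambda-\lambda)/2$.
\end{proof}

This limits the design problem posed in \cite[Section 4]{BCM11}. The error coefficients $\mu_k$, $\nu_k$ minimized there satisfy $\epsilon_\infty\le\theta\mu_k(\theta)+\nu_k(\theta)$, by the one-step error bound of that paper. So for fixed $\theta'\in(0,2)$ and large $m$, every $m$-stage method with stability threshold above $\theta=\theta'm$ has, for all $k\ge0$,
\[
 \theta\mu_k(\theta)+\nu_k(\theta)\ge
 \exp\big(-(2m+1)\,[\Lambda(\theta'/2)-\kappa(\theta'/2)]\big).
\]

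\section{On the construction of schemes with the optimal rate}\label{sec4}

By Proposition~\ref{p:cost} and (\ref{norms}), we need a polynomial $f$ close to $\e^{-i\theta x}$ and a real polynomial $D$, the future determinant, both of degree about $n$. The difference $|f|^2-D$ is to become $|g|^2$. It must therefore be as small as the squared error on $[-1,1]$, and nonnegative on the \emph{whole} real line. We first arrange the smallness and then the sign.

Let $\theta=sn$, $a=\theta/2$ and $0<\eta<\min(1,\Lambda)$. Take a set $Z$ with the density $\sigma$ of Proposition~\ref{p:sigma}, containing all integers in $[1,nt_1]$, and whose elements in $(n,nt_3]$ are exactly the even integers. With $\omega$ as in (\ref{omega}), define
\[
 \rho_k=\frac{a^k\omega(k)}{k!},\qquad
 M(z)=\frac{a^z\,\omega(z)}{\Gamma(z+1)\sin(\pi z/2)} .
\]
In the strip $n<\re z<nt_3$ the zeros of $\omega$ cancel those of the sine, so $M$ is analytic and has no zeros there. Removing a point of $Z\cap(nt_1,nt_2)$ reverses its sign on $(n,nt_3)$. We may thus assume that $|Z|\in\{n-1,n\}$ and that $M<0$ on $(n,nt_3)$.

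If $k\ge1$ and $\rho_k\ne0$, then $k>nt_1$. If in addition $k$ is even and $k>n$, then $k>nt_3$. For $k\ge n$ we also have $|\omega(k)|\le\binom{k+n}{n}\le4^k$, so that $\sum_{k>Cn}2^k|\rho_k|\le\e^{-3n\Lambda}$ for a large constant $C$. Put
\[
 \varepsilon=\e^{-n(\Lambda-\eta)},\qquad w_0=\e^{\eta/C}\in(1,2).
\]
Then (\ref{asym}) and Proposition~\ref{p:sigma}(c) give, for large $n$,
\begin{equation}\label{small}
 \sum_{k\ge1}|\rho_k|\le\varepsilon,\qquad
 \sum_{k>n,\ k\text{ even}}|\rho_k|\,w_0^k\le\varepsilon^2 .
\end{equation}
The sign condition depends on the real entire function
\[
 Y(w)=2\sum_{k>n,\ k\text{ even}}\rho_k(iw)^k .
\]

\begin{proposition}\label{p:pos}
For every fixed $w_1>w_0$ and all large $n$, $Y(w)>0$ on $[w_0,w_1]$.
\end{proposition}

\begin{proof}
Suppose that $\re z\ge1$ and that $z$ has distance at least $1/2$ from the even integers. Stirling's formula gives $|\Gamma(z+1)\sin(\pi z/2)|\ge C_0^{-1}(|z|/\e)^{\re z}$ with an absolute constant $C_0$. Also $|\omega(nz)|\le\prod_{j=1}^n(1+n|z|/j)\le\e^n(1+|z|)^n$. Hence
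\begin{equation}\label{Mbound}
 |M(nz)|\le C_0\Big[\e\,(1+|z|)\Big(\frac{\e s}{2|z|}\Big)^{\re z}\Big]^n
\end{equation}
whenever $\re z\ge1$ and $nz$ has distance at least $1/2$ from the even integers.

The residue of $M$ at an even integer $k>n$ is $(2/\pi)i^k\rho_k$. Fix $t\in(1+2/n,t_3)$. By (\ref{Mbound}) we can close the line $\re z=nt$ to the right along arcs of large odd radius, and we obtain
\begin{equation}\label{mellin}
 Y(w)=-\frac n2\int_{-\infty}^\infty M\big(n(t+iy)\big)\,w^{n(t+iy)}\,dy .
\end{equation}

On the strip $1<\re z<t_3$ let $\Phi_n(z)=n^{-1}\log(-M(nz))$, chosen real on the real axis. Off that axis, Stirling's formula and weak convergence give $\re\Phi_n(z)\to U_\sigma(z)-\frac\pi2|\im z|$. By (\ref{Mbound}) and the maximum principle, the harmonic functions $\re\Phi_n$ are locally uniformly bounded above. Harnack's compactness theorem then shows that $\Phi_n$ converges locally uniformly on the whole strip to an analytic function $\Phi$. By Proposition~\ref{p:sigma}(b),
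\[
 \Phi'(z)=\frac{i\pi}2-\arccosh\chi(z-1)\qquad(\im z\ge0).
\]

We need two consequences of this formula. First, on $(1,t_3)$ the function $\Phi'(t)=-\arcsinh|\chi(t-1)|$ increases from $-\infty$ to $0$, and $\Phi''>0$. Second, for $\xi$ in the open first quadrant,
\[
 \im(s^2\chi^2)=2\im\xi\,\big(\re\xi+c^3|\xi|^{-2}\big)>0 .
\]
As $\im\chi>0$, this implies $\re\chi>0$, that is, $\im\arccosh\chi<\pi/2$. So $\re\Phi(t+iy)$ decreases strictly with $|y|$.

For $w\in[w_0,w_1]$ and large $n$, the first fact provides a real $t=t(n,w)$ with $\Phi_n'(t)=-\log w$, lying in a fixed compact subinterval of $(1,t_3)$. We use this $t$ in (\ref{mellin}) and divide the integrand by its value at $y=0$. Near $y=0$ the quotient is $\exp(-n\Phi_n''(t)y^2/2+\cO(n|y|^3))$. Outside a fixed small neighbourhood of $0$ its integral is exponentially small, by the second fact for bounded $y$ and by (\ref{Mbound}) for large $|y|$. Laplace's method gives, uniformly in $w$,
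\[
 Y(w)=-M(nt)\,w^{nt}\sqrt{\frac{\pi n}{2\Phi''(t)}}\;(1+o(1)),
\]
which is positive.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{t:main}
If $\theta/n\to s\in(0,1)$, then
\[
 \lim_{n\to\infty}\frac1n\log\cE_n(\theta)=-\Lambda(s).
\]
This rate is attained by linear schemes that store six real vectors.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{t:lower}(a), it remains to construct the schemes. We start with $\theta=sn$ and allow $n'$ products, where $n'$ is the least even integer with $n'\ge(1+\eta)n$. Put
\[
 h(w)=\sum_{k\ge1}\rho_k(iw)^k,\qquad Q(w)=\e^{-iaw}(1+h(w)).
\]
Since $\deg\omega\le n$ and $\sum_k\binom kj z^k/k!=z^j\e^z/j!$, the function $Q$ is a real polynomial in $iw$ of degree at most $n$. With $x=(w+w^{-1})/2$ define
\[
 f(x)=Q(w)\,Q(1/w),
\]
a polynomial in $x$ of degree at most $n$. We have $f\e^{i\theta x}=(1+h(w))(1+h(1/w))$, so (\ref{small}) gives $|R|\le3\varepsilon$ on $[-1,1]$.

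Next consider the real even polynomials
\[
 S(w)=Q(w)Q(-w),\qquad P(w)=1+2\sum_{2\le k\le n,\ k\text{ even}}\rho_k(iw)^k,\qquad X=S-P .
\]
Then $X(w)=Y(w)+h(w)h(-w)$. For real $x$ we have $|f(x)|^2=S(w)S(1/w)$, and hence
\begin{equation}\label{diff}
 |f(x)|^2-P(w)P(1/w)=X(w)S(1/w)+P(w)X(1/w).
\end{equation}
By (\ref{small}), $|X|\le3\varepsilon^2$ and $|S|\le4$ on the closed unit disc, and $|P(w)|\le3|w|^n$ for $|w|\ge1$. The modulus of (\ref{diff}) is therefore at most $21\varepsilon^2$ for $x\in[-1,1]$.

For real $w$ we have $S(w)=|Q(w)|^2\ge0$ and $X(w)=Y(w)+|h(w)|^2$. We claim that, for large $n$,
\[
 X(w)\ge-2\varepsilon^2w^{n'}\qquad(w\ge1).
\]
Let $w_1=\e^{3\Lambda/\eta}$. On $[1,w_0]$ the claim follows from (\ref{small}), and on $[w_0,w_1]$ from Proposition~\ref{p:pos}. For $w\ge w_1$ it follows from $X\ge-P\ge-3w^n$ and $w^{n'-n}\ge\e^{3n\Lambda}$. Thus (\ref{diff}) is at least $-17\varepsilon^2w^{n'}$ for $w\ge1$.

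Now set
\[
 D(x)=P(w)P(1/w)-21\varepsilon^2\big(3+w^{n'}+w^{-n'}\big),
\]
a real polynomial in $x$ of degree at most $n'$. The polynomial $|f|^2-D$ is even. By the preceding estimates it is nonnegative on $\mathbb{R}$ and at most $126\varepsilon^2$ on $[-1,1]$. Hence it equals $|g|^2$ for a complex polynomial $g$ of degree at most $n'$. The matrix $K$ associated with $(f,g)$ has $\det K=D$, so that
\[
 \delta(K)\le n',\qquad \epsilon_\infty(K)\le3\varepsilon+\sqrt{126}\,\varepsilon\le15\,\e^{-n(\Lambda(s)-\eta)} .
\]

Finally, suppose that only $n$ products are allowed and $\theta/n\to s$. For small $\eta$, apply the construction with $\bar n=\lfloor(n-2)/(1+\eta)\rfloor$ and $\bar s=(1+2\eta)s$ in place of $n$ and $s$. For large $n$ it uses at most $n$ products and reaches the time $\bar s\bar n\ge\theta$. Rescaling $H$ gives a scheme for the time $\theta$ with no larger error. The theorem follows on letting $\eta\to0$, by the continuity of $\Lambda$ and Proposition~\ref{p:cost}.
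\end{proof}

\section{Examples}\label{sec5}

\subsection{Comparison with Chebyshev and splitting methods}

The number $\Lambda_0(s)$ is the classical decay rate of the Bessel coefficient $J_n(sn)$, and hence of the error of the Chebyshev expansion of degree $n$. That expansion costs $n$ real products for real $u_0$, and $2n$ for complex $u_0$. The inequality $\Lambda<\Lambda_0$ shows that the imaginary part of $u_0$ always has a price. At the two ends of the range,
\[
 \Lambda(s)\sim\tfrac34\Lambda_0(s)\quad(s\to0),\qquad
 \Lambda(s)\sim\Lambda_0(s)\sim\tfrac{2\sqrt2}{3}(1-s)^{3/2}\quad(s\to1).
\]
To see this, note that $\Lambda$ lies between $I_1(c)$ and $I_2(c)$ for every $c\in[0,1]$. As $s\to0$ with $c$ fixed, $I_1\sim(1-c)\log(1/s)$ and $I_2\sim3c\log(1/s)$, and we take $c=1/4$. As $s\to1$ we take $c=(1-s)^{2/3}$. Then $I_2\ge c\arcsinh c\gg\Lambda_0(s)$, while (\ref{chi}) gives $I_1\ge\Lambda_0\big(s(1-3c^2/s^2)^{-1/2}\big)\sim\Lambda_0(s)$. By monotonicity in $\theta$, no algorithm converges exponentially when $s\ge1$.

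Table~\ref{tab} sets $\Lambda$ beside two of the methods in \cite[Table 1]{BCM15}. The comparison is only indicative, since our theorems are asymptotic. It suggests that these methods already obtain most of the available exponent.

\begin{table}[ht]
\centering
\begin{tabular}{|ccc|ccc|}\hline
$m$&$\theta'=2s$&$\epsilon_\infty$&$-\log(\epsilon_\infty)/(2m)$&$\Lambda(s)$&$\Lambda_0(s)$\\ \hline
50&1&$4.5\cdot10^{-15}$&0.33&0.36&0.45\\
60&1.4&$8.4\cdot10^{-8}$&0.14&0.15&0.18\\ \hline
\end{tabular}
\caption{Published errors of two $m$-stage splitting methods and the asymptotic rates. The values of $\Lambda$ are numerical approximations to (\ref{Lambda}) and are not used in any proof.}\label{tab}
\end{table}

\subsection{Schemes of maximal order}

For a small time step $\tau$ we write the propagation matrix in the variable $y=\tau x$. A linear scheme has order $r$ if $K(y)=O(y)+\cO(y^{r+1})$. For instance, the scheme
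\begin{gather*}
 z_1=\tau Hq_0,\qquad z_2=\tau H(z_1-3p_0),\\
 z_3=\tau H(z_2-6q_0),\qquad z_4=\tau H(z_3+9p_0),\\
 \tilde u=\big(q_0-\tfrac16z_2+\tfrac1{18}z_4\big)+i\big(p_0+\tfrac16z_3\big)
\end{gather*}
has
\[
 K(y)=\begin{pmatrix}1-y^2/2+y^4/18&y-y^3/6\\-y+y^3/6&1-y^2/2\end{pmatrix},
 \qquad\det K=1-\frac{y^4}{36}.
\]
It reaches order three with four real products, where the Taylor method uses six. By the next result, no splitting method can do this.

\begin{theorem}\label{t:order}
A linear scheme with $n$ products has order at most $\lfloor3n/4\rfloor$, and this order is attained whenever $n\equiv6\pmod8$. A symplectic splitting method with $n$ products has order at most $\lfloor2n/3\rfloor$.
\end{theorem}

\begin{proof}
Let the scheme have order $r$, and write
\begin{equation}\label{taylor}
 1+R=f(y)\e^{iy}=\sum_{k\ge0}\omega(k)\frac{(iy)^k}{k!},
\end{equation}
where $\omega$ is now a complex polynomial of the same degree as $f$. We have $\omega(0)=1$ and $\omega(1)=\dots=\omega(r)=0$, so $r\le n$. Since $R$ and $g$ are $\cO(y^{r+1})$, (\ref{key}) gives $2\re R=\det K-1+\cO(y^{2r+2})$. The nonzero real polynomial $\re\omega$ therefore vanishes also at the even integers in $(n,2r]$. Counting its zeros gives $2r-\lfloor n/2\rfloor\le n$. If $\det K=1$, it vanishes at all even integers in $(r,2r]$, and so $r+\lceil r/2\rceil\le n$. This proves both upper bounds.

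Now let $n=4l+2$ with $l$ odd, and $r=3l+1=\lfloor3n/4\rfloor$. Define $f$ by (\ref{taylor}) and (\ref{omega}), with
\[
 Z=\{1,\dots,r\}\cup\{n+2,n+4,\dots,2r\},\qquad|Z|=4l+1 .
\]
Write $1+2\re R=D+Y$, where $D$ collects the terms of degree at most $n$. The even function $Y$ contains only the powers $k=2r+2+2j$ with $j\ge0$. As $r$ is even and $|Z|$ is odd, $i^k\omega(k)=(-1)^j|\omega(k)|$ for these $k$. Evaluating the product $\omega(k)$ gives
\[
 Y'(y)=C\,y^r\sum_{j\ge0}(-1)^j\binom{j+l}{l}\frac{y^{3l+2+2j}}{(3l+2+2j)!},\qquad C>0 .
\]
The series has Laplace transform $(z(z^2+1))^{-l-1}$. It is thus the $(l+1)$-fold convolution of $1-\cos y$, and is nonnegative for $y\ge0$. (This is the elementary case of the positivity results in \cite{FI}.) Hence $Y\ge0$ on $\mathbb{R}$.

The polynomial $|f|^2-D=Y+|R|^2$ is then nonnegative and $\cO(y^{2r+2})$. It equals $|g|^2$ with $\deg g\le n$ and $g=\cO(y^{r+1})$. The corresponding $K$ has order $r$ and determinant $D$, so Proposition~\ref{p:cost} applies.
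\end{proof}

For example, order ten is reached with 14 real products. The Taylor method and the tenth-order scheme of \cite{GM} use 20.

\section{Concluding remarks}\label{sec6}

For $\theta/n\to s\in(0,1)$, the exponent $\Lambda(s)$ measures exactly what $n$ real products can achieve for (\ref{ode}) in the worst case. Symplectic splitting methods fall strictly short of it. By Theorem~\ref{t:lower}(b), a linear scheme can attain it only if the degree of its determinant is a positive fraction of $n$.

The new schemes therefore give up symplecticity, and with it the conservation properties proved in \cite{BCM11} for repeated steps. Our results also assume exact arithmetic. We have not bounded the coefficients of the recurrence in Proposition~\ref{p:cost}, and a practical method would need a realization that is stable under rounding. The subexponential factor in $\cE_n(\theta)$, and the exact maximal order for the remaining residues of $n$ modulo $8$, are not determined here.

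\end{document}
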